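\documentclass[3p,11pt]{elsarticle}

\usepackage{amsmath,amssymb}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{Definition}[theorem]{Definition}
\newtheorem{Remark}[theorem]{Remark}
\newenvironment{definition}{\begin{Definition}\normalfont}{\end{Definition}}
\newenvironment{remark}{\begin{Remark}\normalfont}{\end{Remark}}
\newproof{proof}{Proof}

\newcommand{\tuple}[1]{\langle#1\rangle}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mMp}{{\mathcal{M}'}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\fand}{\otimes}
\newcommand{\fto}{\Rightarrow}
\newcommand{\fequiv}{\Leftrightarrow}
\newcommand{\SP}{\Sigma_P}
\newcommand{\SA}{\Sigma_A}
\newcommand{\fPDLwP}{\ensuremath{\mathit{fPDL}^{-\Phi}}\xspace}
\newcommand{\fKz}{\ensuremath{\mathit{fK}^0}\xspace}
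\newcommand{\myend}{\mbox{}\hfill{\scriptsize$\blacksquare$}}

\journal{arXiv}

\begin{document}
\sloppy

\begin{frontmatter}

\title{Short Proofs of Nguyen's Logical Characterizations of Fuzzy Bisimulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nguyen characterized fuzzy bisimulations over residuated lattices by an invariance theorem and a Hennessy-Milner theorem. We give short, self-contained proofs of both. Invariance for fuzzy propositional dynamic logic is derived from three closure properties of invariant formulas, without matching transitions of compound programs and without a separate bisimulation argument for the box. As in the original theorem, tests and unrestricted implication are allowed only over Heyting algebras. The assumptions of linearity and witnessedness are removed: it is enough that the semantics is defined. The Hennessy-Milner theorem then follows by one direct application of saturation. It concerns witnessed and modally saturated models over a complete residuated lattice whose multiplication preserves non-empty infima. Here ``witnessed'' means that the suprema interpreting diamonds are attained. This is the property used in the original proof, and we show that over non-linear lattices it cannot be demanded of infinite sets only.
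\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec: intro}

In modal logic, bisimilar states satisfy the same formulas, and the converse is true for image-finite and, more generally, modally saturated models~\cite{HM85,BRV01}. For fuzzy Kripke models, both sides of this correspondence can be made a matter of degree. A fuzzy bisimulation assigns a truth value to each pair of states, and one asks whether the greatest such assignment is the degree to which the two states agree on all formulas.

{\'C}iri{\'c} {\em et al.}~\cite{CIDB12} introduced fuzzy bisimulations for fuzzy automata. Under the G\"odel semantics, the above question was answered by Fan~\cite{Fan15} for modal logics and by Nguyen {\em et al.}~\cite{NHNNT20} for description logics. In~\cite{Nguyen22} Nguyen treated general residuated lattices and proved two theorems.\footnote{Numbers of statements, and our comments on their wording, refer to the arXiv version of~\cite{Nguyen22}.} The first one, \cite[Theorem~4.1]{Nguyen22}, gives conditions under which formulas of fuzzy propositional dynamic logic are invariant under fuzzy bisimulations. The second one, \cite[Theorem~5.2]{Nguyen22}, is the Hennessy-Milner property for a small fragment \fKz of that logic.

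The proofs in~\cite{Nguyen22} draw on a list of twenty laws of residuated lattices. Their core is an induction that extends the forth and back conditions from actions to all programs, by choosing optimal paths in one model and matching them step by step in the other. Diamonds and boxes are then handled by two separate calculations. Recent works~\cite{Nguyen26a,Nguyen26b} retain this scheme, and we know of no other proof of the two theorems in the same generality.

In this article, we show that most of this machinery can be left out. Invariant formulas are closed under arbitrary infima and suprema, under the permitted implications, and under diamonds of actions. Each of the three facts takes one line of calculation. Every other constructor, including the box, is expressible by these operations, so the bisimulation need not be looked at again. We obtain the following results.
\begin{itemize}
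\item Theorem~\ref{theorem: inv} is the invariance theorem. It keeps the assumption that the lattice is a Heyting algebra if tests or unrestricted implications occur. Since no optimal path is chosen, the lattice need not be linear when unions occur, and the models need not be witnessed. The semantics only has to be defined.
\item Theorem~\ref{theorem: HM} is the Hennessy-Milner theorem, for witnessed and modally saturated models over a complete residuated lattice with a continuous multiplication. The matching successor is obtained directly, by applying saturation to the formulas that have the value~1 at the given successor.
\end{itemize}

One hypothesis needs a comment. We call a model witnessed if all suprema interpreting diamonds are attained. The wording in~\cite{Nguyen22} asks this only of infinite sets of values. Over linear lattices there is no difference. Over non-linear ones, the proof of \cite[Theorem~5.2]{Nguyen22} uses attainment for finite sets as well, and the theorem is false without it (Remark~\ref{remark: witnessed}).

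Sections~\ref{sec: prel} and~\ref{sec: bis} fix the definitions. The two theorems are proved in Sections~\ref{sec: inv} and~\ref{sec: HM}, with no appeal to outside results. Section~\ref{sec: rw} compares the proofs with earlier ones and names the sources of their ingredients, and Section~\ref{sec: conc} concludes.

\section{Preliminaries}
\label{sec: prel}

This section sets up the truth values and the logics, in the notation of~\cite{Nguyen22}.

\subsection{Residuated Lattices and Fuzzy Sets}

Throughout, $\mL = \tuple{L,\leq,\fand,\fto,0,1}$ is a {\em residuated lattice}~\cite{Hajek98,Belohlavek02}. That is, $\tuple{L,\leq}$ is a lattice with bottom~0 and top~1, the operation $\fand$ is commutative and associative with unit~1, and
\begin{equation}\label{eq: adj}
a \fand b \leq c \quad\textrm{iff}\quad a \leq (b \fto c).
\end{equation}
We write $\land$ and $\lor$ for meet and join, and $a \fequiv b$ for $(a \fto b) \land (b \fto a)$. The words {\em complete} and {\em linear} refer to the order. If $\fand = \land$, then $\mL$ is a {\em Heyting algebra}.

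Three consequences of~\eqref{eq: adj} are all that we need:
\begin{gather}
a \fand (a \fto b) \leq b, \label{eq: mp}\\
c \leq (a \fequiv b) \quad\textrm{iff}\quad c \fand a \leq b \ \textrm{ and }\ c \fand b \leq a, \label{eq: biimp}\\
a \fand \sup B = \sup\{a \fand b \mid b \in B\} \quad\textrm{whenever $\sup B$ exists}. \label{eq: distr}
\end{gather}
The first two are immediate. The third holds because $a \fand \sup B \leq c$ iff $\sup B \leq (a \fto c)$ iff $a \fand b \leq c$ for all $b \in B$. As special cases, $(a \fequiv a) = (a \fto a) = 1$, $a \fand 0 = 0$, and $\fand$ is monotone.

A {\em fuzzy subset} of $X$ is a map $X \to L$, and a {\em fuzzy relation} between $X$ and $Y$ is a map $X \times Y \to L$.

\subsection{Fuzzy Modal Logics}

Fix a set $\SA$ of {\em actions} and a set $\SP$ of {\em propositions}. With $\varrho \in \SA$, $p \in \SP$ and {\em constants} $a \in L$, programs and formulas are generated by
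\begin{align*}
\alpha &::= \varrho \mid \alpha \circ \alpha \mid \alpha \cup \alpha \mid \alpha^* \mid \varphi?\\
\varphi &::= a \mid p \mid \varphi \land \varphi \mid \varphi \lor \varphi \mid \varphi \to \varphi \mid \tuple{\alpha}\varphi \mid [\alpha]\varphi,
\end{align*}
and $\lnot\varphi$ stands for $\varphi \to 0$. For $\Phi \subseteq \{\cup,\to,?\}$, the language \fPDLwP omits the constructors listed in $\Phi$, except that $a \to \varphi$ and $\varphi \to a$ are always available. The language \fKz has only the formulas built by $a$, $p$, $\varphi \land \psi$, $a \to \varphi$, $\varphi \to a$ and $\tuple{\varrho}\varphi$.

\begin{definition}\label{def: model}
A {\em fuzzy Kripke model} $\mM$ consists of a non-empty set $\Delta^\mM$ of states, a fuzzy subset $p^\mM$ of $\Delta^\mM$ for each $p \in \SP$, and a fuzzy relation $\varrho^\mM$ on $\Delta^\mM$ for each $\varrho \in \SA$. A constant denotes itself at every state. The constructors $\land$, $\lor$, $\to$ and $\cup$ are evaluated pointwise by $\land$, $\lor$, $\fto$ and $\lor$, respectively. The remaining clauses are
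\begin{align*}
(\tuple{\alpha}\varphi)^\mM(x) &= \sup\nolimits_y\, \bigl(\alpha^\mM(x,y) \fand \varphi^\mM(y)\bigr),\\
([\alpha]\varphi)^\mM(x) &= \inf\nolimits_y\, \bigl(\alpha^\mM(x,y) \fto \varphi^\mM(y)\bigr),\\
(\varphi?)^\mM(x,y) &= \varphi^\mM(x) \textrm{ if $x = y$, and $0$ otherwise},\\
(\alpha\circ\beta)^\mM(x,y) &= \sup\nolimits_w\, \bigl(\alpha^\mM(x,w) \fand \beta^\mM(w,y)\bigr),\\
(\alpha^*)^\mM(x,y) &= \sup\{\alpha^\mM(x_0,x_1) \fand\cdots\fand \alpha^\mM(x_{n-1},x_n) \mid n \geq 0,\ x_0 = x,\ x_n = y\},
\end{align*}
where $y$, $w$ and the $x_i$ range over $\Delta^\mM$ and the empty product is~1.
\myend
\end{definition}

Let $\mF$ be \fKz or \fPDLwP. A model {\em interprets} $\mF$ if the suprema and infima required for the formulas and programs of $\mF$ exist. This is automatic when $\mL$ is complete. It also holds for models that are witnessed w.r.t.\ $\mF$ in the sense of~\cite{Nguyen22}, since there each of the sets concerned is finite or has the required greatest or least element.

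\section{Fuzzy Bisimulations between Kripke Models}
\label{sec: bis}

When two models $\mM$ and $\mMp$ are given, unprimed states belong to $\mM$ and primed states to $\mMp$. We can therefore drop the superscripts and write, for example, $\varphi(x)$ for $\varphi^\mM(x)$ and $\varrho(x',y')$ for $\varrho^\mMp(x',y')$.

\begin{definition}\label{def: bis}
Following~\cite{Nguyen22}, a {\em fuzzy bisimulation} between $\mM$ and $\mMp$ is a map $Z: \Delta^\mM \times \Delta^\mMp \to L$ such that, for all $p \in \SP$, $\varrho \in \SA$, $x$ and $x'$,
\begin{gather}
Z(x,x') \leq (p(x) \fequiv p(x')), \label{eq: atom}\\
\forall y\ \exists y'\quad Z(x,x') \fand \varrho(x,y) \leq \varrho(x',y') \fand Z(y,y'), \label{eq: forth}\\
\forall y'\ \exists y\quad Z(x,x') \fand \varrho(x',y') \leq \varrho(x,y) \fand Z(y,y'). \label{eq: back}
\end{gather}
We refer to \eqref{eq: forth} and \eqref{eq: back} as the {\em forth} and {\em back} conditions.
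\myend
\end{definition}

The definition is symmetric: the converse of $Z$ is a fuzzy bisimulation between $\mMp$ and~$\mM$.

\section{Invariance Results}
\label{sec: inv}

Let $\mF$ be \fKz or \fPDLwP. A formula $\varphi$ of $\mF$ is {\em invariant} (w.r.t.~$\mF$) if $Z(x,x') \leq (\varphi(x) \fequiv \varphi(x'))$ for all models $\mM$ and $\mMp$ that interpret $\mF$, all fuzzy bisimulations $Z$ between them, and all $x$ and $x'$. By~\eqref{eq: biimp} and the symmetry just noted, this is equivalent to requiring
\begin{equation}\label{eq: inv}
Z(x,x') \fand \varphi(x) \leq \varphi(x')
\end{equation}
for all such $\mM$, $\mMp$, $Z$, $x$ and $x'$.

\begin{theorem}\label{theorem: inv}
Let $\mL$ be any residuated lattice.
\begin{enumerate}
\item[(a)] Every formula of \fKz is invariant under fuzzy bisimulations between models that interpret \fKz.
\item[(b)] Suppose that $\{\to,?\} \subseteq \Phi$ or $\mL$ is a Heyting algebra. Then every formula of \fPDLwP is invariant under fuzzy bisimulations between models that interpret \fPDLwP.
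\end{enumerate}
\end{theorem}

Part~(b) contains \cite[Theorem~4.1]{Nguyen22}. The proof rests on two lemmas, and only the first of them involves bisimulations. We use $\equiv$ for equality of values at every state of every model that interprets~$\mF$.

\begin{lemma}\label{lemma: closure}
A formula $\chi$ of $\mF$ is invariant in each of the following cases:
\begin{enumerate}
\item[(i)] $\chi \equiv \inf_i \varphi_i$ or $\chi \equiv \sup_i \varphi_i$ for a possibly infinite family of invariant formulas $\varphi_i$;
\item[(ii)] $\chi = (\varphi \to \psi)$, where $\varphi$ and $\psi$ are invariant, and either one of them is a constant or $\mL$ is a Heyting algebra;
\item[(iii)] $\chi = \tuple{\varrho}\varphi$, where $\varrho \in \SA$ and $\varphi$ is invariant.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $z = Z(x,x')$. We verify~\eqref{eq: inv}, that is, $z \fand \chi(x) \leq \chi(x')$.

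(i) For an infimum, $z \fand \chi(x) \leq z \fand \varphi_i(x) \leq \varphi_i(x')$ for all $i$. For a supremum, $z \fand \varphi_i(x) \leq \varphi_i(x') \leq \chi(x')$ for all $i$, and \eqref{eq: distr} applies.

(ii) We can write $z = s \fand t$ with $s \fand \varphi(x') \leq \varphi(x)$ and $t \fand \psi(x) \leq \psi(x')$. Indeed, take $(s,t) = (1,z)$ if $\varphi$ is a constant, $(z,1)$ if $\psi$ is a constant, and $(z,z)$ if $\mL$ is a Heyting algebra. Then, by~\eqref{eq: mp},
\[ z \fand \chi(x) \fand \varphi(x') \ \leq\ t \fand \chi(x) \fand \varphi(x) \ \leq\ t \fand \psi(x) \ \leq\ \psi(x'), \]
and \eqref{eq: adj} gives the claim.

(iii) Given $y$, take $y'$ as in~\eqref{eq: forth}. Then
\[ z \fand \varrho(x,y) \fand \varphi(y) \ \leq\ \varrho(x',y') \fand Z(y,y') \fand \varphi(y) \ \leq\ \varrho(x',y') \fand \varphi(y') \ \leq\ \chi(x'). \]
Take the supremum over $y$, using~\eqref{eq: distr}.
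\myend
\end{proof}

The second lemma expresses the remaining constructors by these operations. The identities are known (see Section~\ref{sec: rw}). We write $\tuple{\alpha}^n$ for $n$ copies of $\tuple{\alpha}$.

\begin{lemma}\label{lemma: reduction}
Each of the following holds whenever its left-hand side is a formula of $\mF = \fPDLwP$, in which case the formulas on its right-hand side also belong to $\mF$:
\begin{align}
\tuple{\psi?}\varphi &\equiv \psi \land \varphi \qquad \textrm{if $\mL$ is a Heyting algebra}, \label{eq: test}\\
\tuple{\alpha\cup\beta}\varphi &\equiv \tuple{\alpha}\varphi \lor \tuple{\beta}\varphi, \label{eq: union}\\
\tuple{\alpha\circ\beta}\varphi &\equiv \tuple{\alpha}\tuple{\beta}\varphi, \label{eq: comp}\\
\tuple{\alpha^*}\varphi &\equiv \sup\nolimits_{n \geq 0}\, \tuple{\alpha}^n\varphi, \label{eq: star}\\
[\alpha]\varphi &\equiv \inf\nolimits_{a \in L}\, \bigl((\tuple{\alpha}(\varphi \to a)) \to a\bigr). \label{eq: box}
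\end{align}
\end{lemma}

\begin{proof}
Membership in $\mF$ is clear from the grammar. Fix a state $x$. Both sides of~\eqref{eq: test} have the value $\psi(x) \fand \varphi(x)$. By~\eqref{eq: distr}, the two sides of each of \eqref{eq: union}--\eqref{eq: star} are the supremum of one family, grouped in two ways. The families are, respectively:
\begin{itemize}
\item $\alpha(x,y) \fand \varphi(y)$ and $\beta(x,y) \fand \varphi(y)$, for all $y$;
\item $\alpha(x,w) \fand \beta(w,y) \fand \varphi(y)$, for all $w$ and $y$;
\item $\alpha(x_0,x_1) \fand\cdots\fand \alpha(x_{n-1},x_n) \fand \varphi(x_n)$, for all $n \geq 0$ and all $x_0,\ldots,x_n$ with $x_0 = x$.
\end{itemize}
Replacing a group by its supremum does not change the upper bounds of a family, so completeness of $\mL$ is not needed.

Consider~\eqref{eq: box}. By~\eqref{eq: adj} and~\eqref{eq: distr}, an element $c$ is a lower bound of the values on the right iff
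\[ c \fand \alpha(x,y) \fand (\varphi(y) \fto a) \leq a \quad\textrm{for all $y$ and $a$}. \]
This holds iff $c \fand \alpha(x,y) \leq \varphi(y)$ for all $y$: take $a = \varphi(y)$ in one direction and use~\eqref{eq: mp} in the other. By~\eqref{eq: adj}, the last condition says that $c \leq ([\alpha]\varphi)(x)$.
\myend
\end{proof}

\noindent{\sc Proof of Theorem~\ref{theorem: inv}.}
Constants are invariant, and so are propositions, by~\eqref{eq: atom}. Lemma~\ref{lemma: closure} covers $\land$, $\lor$, the permitted implications and $\tuple{\varrho}$. This already proves~(a).

For~(b), call a program $\alpha$ {\em safe} if $\tuple{\alpha}\varphi$ is invariant for every invariant formula $\varphi$. We show by simultaneous structural induction that all programs are safe and all formulas are invariant. Actions are safe by Lemma~\ref{lemma: closure}(iii). For a compound program and an invariant $\varphi$, the induction hypothesis makes the right-hand side of the corresponding identity among \eqref{eq: test}--\eqref{eq: star} an infimum or supremum of one or more invariant formulas, so Lemma~\ref{lemma: closure}(i) applies. The only formulas left are $\tuple{\alpha}\varphi$ and $[\alpha]\varphi$, with $\alpha$ safe and $\varphi$ invariant. The former is invariant by the definition of safety. For the latter, each formula $(\tuple{\alpha}(\varphi \to a)) \to a$ is invariant by safety and Lemma~\ref{lemma: closure}(ii), and we conclude by~\eqref{eq: box} and Lemma~\ref{lemma: closure}(i).
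\myend

\begin{remark}\label{remark: Heyting}
If $\SP$ contains two propositions $p$ and $q$, the assumption in Theorem~\ref{theorem: inv}(b) is also necessary. This extends \cite[Remark~4.5]{Nguyen22}, which treats the {\L}ukasiewicz and product t-norms. Given $c \in L$, take one-state models with $p(v) = q(v) = c$, $p(v') = 1$, $q(v') = c \fand c$, and all actions and other propositions equal to~0. By~\eqref{eq: biimp}, $Z(v,v') = c$ defines a fuzzy bisimulation. Both $p \to q$ and $[p?]q$ have the value $1$ at $v$ and $c \fand c$ at $v'$. Invariance of either formula thus forces $c \leq c \fand c$ for all $c$. With $c = a \land b$, this gives $a \land b \leq a \fand b$, and the reverse inequality holds by monotonicity.
\myend
\end{remark}

\section{The Hennessy-Milner Property}
\label{sec: HM}

Besides completeness of $\mL$, the theorem has three hypotheses.
\begin{itemize}
\item A model is {\em witnessed} w.r.t.\ \fKz if, for every state $x$ and every formula $\tuple{\varrho}\varphi$ of \fKz, there is a state $y$ with $(\tuple{\varrho}\varphi)(x) = \varrho(x,y) \fand \varphi(y)$.
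\item A model is {\em modally saturated} if the following holds for every $a \in L \setminus \{0\}$, state $x$, action $\varrho$ and infinite set $\Gamma$ of formulas of \fKz: the inequalities $a \leq \varrho(x,y) \fand \varphi(y)$, for $\varphi \in \Gamma$, have a common solution $y$ provided that any finitely many of them do.
\item The operator $\fand$ is {\em continuous} if $a \fand \inf B = \inf\{a \fand b \mid b \in B\}$ for every $a \in L$ and every non-empty $B \subseteq L$.
\end{itemize}

\begin{theorem}[{\cite[Theorem~5.2]{Nguyen22}}]\label{theorem: HM}
Let $\mL$ be complete and $\fand$ continuous. If $\mM$ and $\mMp$ are witnessed w.r.t.\ \fKz in the above sense and modally saturated, then
\[ E(x,x') = \inf\{\varphi(x) \fequiv \varphi(x') \mid \varphi \in \fKz\} \]
defines the greatest fuzzy bisimulation between them.
\end{theorem}

\begin{proof}
By Theorem~\ref{theorem: inv}(a), every fuzzy bisimulation lies below $E$. Clearly, $E$ satisfies~\eqref{eq: atom}. By symmetry, it remains to verify~\eqref{eq: forth}.

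Fix $\varrho$, $x$, $x'$ and $y$, and put $a = E(x,x') \fand \varrho(x,y)$. We may assume that $a \neq 0$. Let
\[ \Gamma = \{\varphi \in \fKz \mid \varphi(y) = 1\}. \]
This set contains $1$ and is closed under $\land$; in particular, it is infinite. If $\gamma$ is the conjunction of finitely many of its members, then $\gamma(y) = 1$, and hence
\[ a \ \leq\ E(x,x') \fand (\tuple{\varrho}\gamma)(x) \ \leq\ (\tuple{\varrho}\gamma)(x'). \]
Since $\mMp$ is witnessed, some $y'$ satisfies $a \leq \varrho(x',y') \fand \gamma(y')$, and thus the same inequality for each conjunct of $\gamma$. By saturation, there is a single $y'$ such that
\[ a \leq \varrho(x',y') \fand \varphi(y') \quad\textrm{for all } \varphi \in \Gamma. \]
For any $\psi \in \fKz$ and $b = \psi(y)$, the formula $(b \to \psi) \land (\psi \to b)$ belongs to $\Gamma$, and its value at $y'$ is $\psi(y) \fequiv \psi(y')$. Therefore, by continuity,
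\[ a \ \leq\ \inf\nolimits_\psi\, \bigl(\varrho(x',y') \fand (\psi(y) \fequiv \psi(y'))\bigr) \ =\ \varrho(x',y') \fand E(y,y'), \]
which is~\eqref{eq: forth}.
\myend
\end{proof}

The next statement is \cite[Corollary~5.4]{Nguyen22}, without linearity and with witnessedness required only for \fKz.

\begin{corollary}\label{cor: HM}
Assume the hypotheses of Theorem~\ref{theorem: HM}, and suppose that $\{\to,?\} \subseteq \Phi$ or $\mL$ is a Heyting algebra. Then $E(x,x') = \inf\{\varphi(x) \fequiv \varphi(x') \mid \varphi \in \fPDLwP\}$ for all $x$ and $x'$.
\end{corollary}

\begin{proof}
As $E$ is a fuzzy bisimulation, Theorem~\ref{theorem: inv}(b) gives $\leq$. The inclusion of \fKz in \fPDLwP gives~$\geq$.
\myend
\end{proof}

\begin{remark}\label{remark: witnessed}
Theorem~\ref{theorem: HM} becomes false if only infinite sets of values are required to attain their suprema. The models of \cite[Example~3.4]{Nguyen22} show this. Let $\mL$ be the four-element Boolean algebra $\{0,b,c,1\}$, which is complete and has a continuous $\fand = \land$. Let $\SA = \{\varrho\}$ and let all propositions be~0 everywhere. The model $\mM$ has the states $u$ and $v$, the model $\mMp$ has the states $u'$, $v'_1$ and $v'_2$, and the non-zero transitions are
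\[ \varrho(u,v) = 1, \qquad \varrho(u',v'_1) = b, \qquad \varrho(u',v'_2) = c. \]
No set of values is infinite. Both models are modally saturated: if every state violates one of the inequalities, then choosing one such inequality per state gives finitely many with no common solution. Since $(b \land d) \lor (c \land d) = d$ for all $d$, induction on $\varphi \in \fKz$ gives $\varphi(v) = \varphi(v'_1) = \varphi(v'_2)$ and $\varphi(u) = \varphi(u')$. Thus $E(u,u') = 1$. But $E$ violates~\eqref{eq: forth}, because no transition from $u'$ has the value~1. In particular, over a non-linear lattice, finiteness of the models cannot replace witnessedness.
\myend
\end{remark}

\section{Related Work and Discussion}
\label{sec: rw}

The closest work is~\cite{Nguyen22}, to which the definitions and both characterizations are due. Our proofs differ from it in three ways.

First, \cite[Lemma~4.2]{Nguyen22} establishes the forth and back conditions for all programs. This uses linearity for $\cup$, and witnesses for $\circ$ and ${}^*$. We bypass that statement, and in fact it fails in the generality of Theorem~\ref{theorem: inv}. To see this, keep the lattice and the states of Remark~\ref{remark: witnessed}, but use two actions whose non-zero transitions are $\varrho_1(u,v) = \varrho_1(u',v'_1) = b$ and $\varrho_2(u,v) = \varrho_2(u',v'_2) = c$. The crisp relation $\{\tuple{u,u'},\tuple{v,v'_1},\tuple{v,v'_2}\}$ is a fuzzy bisimulation, yet the forth condition fails for $\varrho_1 \cup \varrho_2$.

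Second, the constructors of formulas no longer need individual calculations. The three kinds of implication are covered by the factorization $z = s \fand t$, and the box is reduced to the diamond. As a result, \eqref{eq: mp}--\eqref{eq: distr} take the place of \cite[Lemma~2.1]{Nguyen22} and the appendix that proves it. The whole proof of invariance uses the forth condition once, in Lemma~\ref{lemma: closure}(iii).

Third, the proof of \cite[Theorem~5.2]{Nguyen22} argues by contradiction and selects a distinguishing formula for each candidate successor. Our set $\Gamma$ depends on $y$ alone, and no selection is made. The complete proof of Theorem~\ref{theorem: HM}, including maximality, consists of Lemma~\ref{lemma: closure} and the argument in Section~\ref{sec: HM}.

The ingredients have earlier sources. Applying saturation to the theory of a successor is the classical argument for two-valued models~\cite[Section~2.5]{BRV01}, and the formulas $(b \to \psi) \land (\psi \to b)$ are taken from~\cite{Nguyen22}. Inequality~\eqref{eq: inv} is a two-model form of extensionality of a fuzzy set. Closure of extensional sets under infima, suprema and implications with constants is familiar from the work of Klawonn and Castro~\cite{KC95}; see also~\cite{Belohlavek02}. Identities \eqref{eq: test}--\eqref{eq: star} are the usual laws of dynamic logic~\cite{HKT00}; for a many-valued setting, see Sedl\'ar~\cite{Sedlar20}. The definition~\eqref{eq: box} of the box by diamonds and constants is known in finitely-valued modal logic (cf.\ Vidal {\em et al.}~\cite{VEG20}). The term ``safe'' is adapted from van Benthem~\cite{vB98}. Hansen and Poiger~\cite{HP25} derived safety for bisimulation from reducibility of program operations in many-valued coalgebraic dynamic logics, which is the same idea as our use of Lemma~\ref{lemma: reduction}. Our contribution is to combine these ingredients for fuzzy bisimulations.

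In~\cite{Nguyen26a} Nguyen studied fuzzy directed simulations over linear and complete residuated lattices, again by extending the forth and back conditions to programs. In~\cite{Nguyen26b} he stated counterparts of both theorems for finite models over such lattices, with converse, nominals and the universal program, and referred to the arguments of~\cite{Nguyen22} for their proofs. Stankovi\'c {\em et al.}~\cite{SCI25} proved Hennessy-Milner theorems over linearly ordered Heyting algebras under finiteness conditions such as image-finiteness. Quantale-valued Hennessy-Milner theorems for coalgebras were obtained by Forster {\em et al.}~\cite{FGHNSW22} through notions of density and by Beohar {\em et al.}~\cite{BGKMFSW23} through adjunctions. None of these results is used here.

\section{Conclusions}
\label{sec: conc}

We have reproved the two logical characterizations of~\cite{Nguyen22} from one closure lemma, five identities that concern a single model, and one application of saturation. Invariance holds whenever the semantics is defined, provided that tests and unrestricted implications are used only over Heyting algebras. Completeness, continuity, witnessedness and saturation enter only when logical agreement is defined and shown to be a fuzzy bisimulation.

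\end{document}
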